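\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hs}{\mathcal{H}^s}

\begin{document}

\title{Approximation Rates for Deep Sinusoidal Kolmogorov-Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sinusoidal Kolmogorov-Arnold network (SineKAN) carries on each edge a sum of $G$ sinusoids with learnable amplitudes and frequencies and frozen phases. These networks are universal approximators, and experiments suggest that they use their parameters more efficiently than Fourier series and multilayer perceptrons \cite{source}.

In this work we prove an advantage that grows without bound with the depth. For every fixed $L\ge3$, a SineKAN with $L$ layers, width $12n+4$ and $W$ parameters approximates every $s$-smooth function of $n$ variables with uniform error $O(W^{-Ls/n})$. Three layers therefore outperform ReLU networks and spline networks of any depth, and $\max\{n,3\}$ layers give the dimension-free rate $W^{-s}$ with no structural assumption on the target. We also determine the cost. If the parameters are bounded by $e^B$, where $G\log G\le B\le G^{L-1}$, the worst-case error has the exact order $(GB)^{-s/n}$, with no logarithmic gap. The only activation used is the sine.
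\end{abstract}

\section{Introduction}

Kolmogorov's answer to Hilbert's thirteenth problem \cite{kolmogorov} writes every continuous function on $I^n=[0,1]^n$ as
\begin{equation}\label{eq:kart}
f(x)=\sum_{q=0}^{2n}\phi_q\Big(\sum_{p=1}^n\psi_{pq}(x_p)\Big).
\end{equation}
The formula has long raised the hope that many variables might cost little more than one. K\r{u}rkov\'a \cite{kurkova} turned it into an approximation theorem for multilayer perceptrons (MLPs). Liu et al.\ \cite{liu} stacked layers of the form \eqref{eq:kart} into Kolmogorov-Arnold networks (KANs), with a spline on each edge. They obtained a rate of convergence that does not depend on $n$, provided that the target is already a composition of smooth univariate functions and sums.

Without that assumption the dimension returns. For functions of smoothness $s$, polynomials with $W$ coefficients give the error $W^{-s/n}$. ReLU networks with $W$ weights reach $W^{-2s/n}$ up to logarithms, but only when their depth grows with $W$, and they can go no further \cite{yarotsky17,yz}. The same doubled exponent has been obtained for many other activations \cite{yanghe} and for spline KANs \cite{wang}. Ni et al.\ \cite{ni} showed that spline KANs suffer from the curse of dimensionality at any depth.

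Much faster rates are known for networks that use the floor function or a specially designed activation \cite{shen,cheng}, or that combine the sine with ReLU or the arcsine \cite{yz,jiao,yarotsky21,zsx}. Such networks can be exactly constant on the cells of a grid. They compute the number of a cell and use it to read a table stored in a large weight. A network of sines is an entire function, so it cannot be constant on a cell unless it is constant everywhere, and a large weight amplifies whatever variation remains.

The SineKAN \cite{sinekan} is such a network. A layer with grid size $G$ is the map
\begin{equation}\label{eq:layer}
y_j=b_j+\sum_p\sum_{k=1}^G A_{jpk}\sin\Big(\omega_kx_p+\frac{k}{G+1}+\varphi_p\Big),
\end{equation}
where $A_{jpk}$, $\omega_k$ and $b_j$ are learnable and the $\varphi_p$ are arbitrary fixed offsets. Gleyzer, Nguyen, Ramakrishnan and Reinhardt \cite{source} gave a universal approximation theorem for two sinusoidal layers. They also observed that the model outperforms Fourier series and MLPs with the same number of parameters. Their theorem has no rate, so it leaves open how large such an advantage can be.

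We show that $L\ge3$ layers of fixed width achieve the error $W^{-Ls/n}$, and that our construction does so with weights whose logarithm has the smallest possible order (Theorem \ref{thm:main}). Table \ref{tb:rates} places this rate among the others. The first $L-1$ layers compute an address that is constant on each cell up to $\exp(-cG^{L-1})$. Each frequency of the last layer can then carry about $G^{L-1}$ bits. An arithmetic choice of the address lets $G$ such frequencies work without disturbing one another, which gives about $G^L$ bits in total.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Model with $W$ parameters & Depth & Worst-case error\\
\hline\hline
Polynomials, fixed-frequency Fourier sums & -- & $\asymp W^{-s/n}$\\
\hline
ReLU MLP, spline KAN & any & $\ge cW^{-2s/n}$\\
\hline
Sigmoid MLP & any & $\ge cW^{-4s/n}$\\
\hline
SineKAN (this work) & fixed $L\ge3$ & $\le CW^{-Ls/n}$\\
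\hline
\end{tabular}
\caption{Uniform approximation of $s$-smooth functions on $I^n$ with unrestricted weights.}
\label{tb:rates}
\end{table}

Several ingredients have a history. Shifted grids with gaps are due to Kolmogorov \cite{kolmogorov}. Coding a function through differences of Taylor polynomials, and the counting argument for the lower bound, go back to Kolmogorov and Tikhomirov \cite{kt}. Storing bits in a frequency is the usual proof that the sine has infinite VC dimension \cite{ab}. Iterating a sinusoidal correction to approach the nearest integer is a device from analog computation \cite{graca}. The closest construction to ours is Yarotsky's \cite{yarotsky21}, which applies two nested sines to an exact staircase built from the arcsine and joins the pieces by a partition of unity.

Section 2 shows that a SineKAN can address the cells of a grid. Section 3 encodes smooth functions and proves the matching bounds. Section 4 makes the dependence on the dimension explicit and compares the result with other architectures. Section 5 discusses its limits.

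\section{Sinusoidal Addressing Theorem}

A SineKAN of depth $L$ and width $m\ge n$ is a composition of $L$ layers \eqref{eq:layer} that maps $\R^n$ to $\R$ and has $m$ nodes in each hidden layer. It has at most $3Lm^2G$ parameters. Vectors are measured in the maximum norm, and $\|\cdot\|$ is the uniform norm on $I^n$. In this section $C$ denotes absolute constants.

A \emph{sine sum} is a real-valued function $g(t)=\sum_{\omega\in\Omega}c_\omega e^{i\omega t}$ with $\Omega\subset\R$ finite. It has $|\Omega|$ \emph{terms}, \emph{mass} $\sum|c_\omega|$ and \emph{bandwidth} $\max|\omega|$. A \emph{sloped sine sum} is a function $ct+g(t)$. Its \emph{height} is the largest of $|c|$, the mass and the bandwidth.

Fix positive integers $N_1,\dots,N_S$, called scales, and put $R=Sn$. For $0\le q\le R$ let $\gamma_q=q/(R+1)$ and
$$
\kappa^q(x)=\big(\lfloor N_rx_p-\gamma_q\rfloor\big)_{1\le r\le S,\ 1\le p\le n}\in\Z^R .
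$$
This vector lists the cells that contain $x$ in the $q$th family of shifted grids. An \emph{address} is a function
$$
a(\kappa)=\sum_{r=1}^S\alpha_r(z_r(\kappa)),
$$
where each $z_r$ is an affine function on $\R^R$ with integer coefficients, and each $\alpha_r$ has one of the forms
\begin{equation}\label{eq:alpha}
\alpha(z)=z/Q\quad(Q\ge1),\qquad\qquad \alpha(z)=2\cos\theta z\quad(0\le\theta\le\pi).
\end{equation}

\begin{theorem}\label{thm:address}
There is an absolute constant $C_0$ with the following property. Let $L\ge3$ and $f:I^n\to[-1,1]$. Let $a$ be an address and $\Phi$ a $1$-periodic sine sum with $T$ terms such that
\begin{equation}\label{eq:hyp}
|\Phi(a(\kappa^q(x)))-f(x)|\le\varepsilon\qquad(x\in I^n,\ 0\le q\le R).
\end{equation}
Suppose that the numbers $\lambda,H$ and the integers $d,G$ satisfy
\begin{enumerate}
\item[(i)] $e^\lambda\ge\max\{(3R)^R,\ 1/\varepsilon,\ \sup_\R|\Phi|\}$;
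\item[(ii)] $d\ge\max\{6,R\}$, and the scales and the coefficients of all $z_r$ are bounded in absolute value by $e^d$;
\item[(iii)] $G\ge C_0\big(SR^2(d+\lambda^2)+T\big)$;
\item[(iv)] $H\ge\max\{G,\ e^d,\ e^{\lambda^2},\ \text{height of }\Phi\}$ and $d^{L-1}\ge4\log H$.
\end{enumerate}
Then there is a SineKAN $F$ of depth $L$, width $(S+1)(R+1)$ and grid size $G$, with parameters bounded by $H^{C_0L}$, such that $\|F-f\|\le3\cdot7^R\varepsilon$.
\end{theorem}

The proof uses four lemmas. The first removes slopes and restores the frozen phases. The next two produce flat staircases, and the last joins the shifted grids. By a \emph{relaxed network} we mean a composition of layers $y_j=\sum_pg_{jp}(x_p)$ in which every $g_{jp}$ is a sloped sine sum.

\begin{lemma}\label{lem:convert}
Consider a relaxed network of depth $L$ and width $m\ge n$ whose edges have height at most $H$, and in which each layer uses at most $T$ distinct frequencies. If $G\ge2T+2$ and $H\ge\max\{m,G\}$, then it is within $1/H$ on $I^n$ of a SineKAN with the same depth and width, grid size $G$, and parameters bounded by $H^{13L}$.
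\end{lemma}

\begin{proof}
Replace each linear term $ct$ by $c\sin(\eta t)/\eta$, where $\eta=H^{-9L}$. Every edge function, old or new, is bounded by $H(1+|t|)$ and has Lipschitz constant at most $H+H^2$. Hence all node values are bounded by $H^{3L}$, and every layer has Lipschitz constant at most $H^4$. Since $|\sin(\eta t)/\eta-t|\le\eta^2|t|^3$, the output changes by at most
$$
LH^{4L}\cdot mH\eta^2H^{9L}\le\eta^2H^{16L}\le1/H .
$$

Each layer now uses at most $T+1$ frequencies. Taking real parts, we write each edge function as a sum of real sinusoids with nonnegative frequencies. Give each of the $T+1$ frequencies two consecutive indices $k$ in \eqref{eq:layer}. Their phases $\varphi,\varphi'$ differ by $1/(G+1)$, and any phase $\psi$ is obtained from
$$
\sin(u+\psi)=\frac{\sin(\varphi'-\psi)\sin(u+\varphi)+\sin(\psi-\varphi)\sin(u+\varphi')}{\sin(\varphi'-\varphi)} .
$$
Unused amplitudes are set to zero. The others are at most $2(G+1)H/\eta\le H^{13L}$.
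\end{proof}

Put $\Delta=1/(4R+4)$, and define the $q$th \emph{gap} by $\Gamma_q=(\gamma_q-\Delta,\gamma_q+\Delta)+\Z$.

\begin{lemma}\label{lem:smooth}
Let $u:\R\to[0,U]$ be measurable and $1$-periodic. For every integer $D\ge1$ there is a $1$-periodic trigonometric polynomial $u_D$ of degree at most $D$, with values in $[0,U]$, such that
$$
|u_D(t)-u(t)|\le Ue^{-D/(7R^2)}
$$
whenever $u$ is affine on $(t-\Delta,t+\Delta)$.
\end{lemma}

\begin{proof}
Convolve $u$ with the probability density on $[-\frac12,\frac12]$ proportional to $\cos^{2D}\pi v$. By symmetry, the range $|v|<\Delta$ contributes nothing to the mean of $u(t-v)-u(t)$. For $0\le v\le\frac12-\Delta$ we have $0\le\cos\pi(\Delta+v)\le\cos\pi\Delta\cos\pi v$. Thus the range $|v|\ge\Delta$ has probability at most $\cos^{2D}\pi\Delta\le e^{-\pi^2\Delta^2D}$. Finally, $\pi^2\Delta^2\ge\pi^2/(64R^2)>1/(7R^2)$.
\end{proof}

The next lemma is the source of the gain from depth. One layer raises the error to the power $d$, and it can do so while applying a map \eqref{eq:alpha}.

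\begin{lemma}\label{lem:flat}
Let $\alpha$ be as in \eqref{eq:alpha} and let $d\ge1$ be an integer. There is a sloped sine sum $\alpha^\flat$, with at most $8d$ terms and height at most $13d$, such that
$$
|\alpha^\flat(t)-\alpha(z)|\le|t-z|^d\qquad\text{for all }z\in\Z\text{ and }|t-z|\le1/200 .
$$
\end{lemma}

\begin{proof}
Put $w=\sin2\pi t$ and $v(w)=(2\pi)^{-1}\arcsin w$. Then $t-z=v(w)$, so
$$
\frac zQ=\frac{t-v(w)}{Q},\qquad\qquad 2\cos\theta z=2\operatorname{Re}\big(e^{i\theta t}e^{-i\theta v(w)}\big).
$$
The absolute values of the Taylor coefficients of $v$ add up to $v(1)=1/4$. Those of $e^{-i\theta v}$ therefore add up to at most $e^{\pi/4}<5/2$. Define $\alpha^\flat$ by keeping only the powers $w^k$ with $k<2d$ in these series. The result has at most $8d$ terms, mass at most $5$ and bandwidth at most $4\pi d$. The error is at most
$$
5|w|^{2d}\le5\big(4\pi^2|t-z|\big)^d|t-z|^d\le|t-z|^d,
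$$
because $4\pi^2/200<1/5$.
\end{proof}

Call $q$ \emph{bad} for $t\in\R^R$ if some coordinate of $t$ lies in $\Gamma_q$, and \emph{good} otherwise. We need a partition of unity that ignores the bad indices and is computed by two narrow layers. Allowing negative values makes this possible.

\begin{lemma}\label{lem:partition}
Let $\lambda\ge R\log(3R)$. There are $1$-periodic trigonometric polynomials $P_0,\dots,P_R$ of degree at most $CR^2\lambda^2$ with $|P_j|\le1$, a sine sum $E$ with at most $C\lambda$ terms and height at most $e^{C\lambda^2}$, and constants $|c_{qj}|\le e^{2\lambda}$, such that the functions
$$
\rho_q(t)=\sum_{j=0}^Rc_{qj}\,E\Big(\sum_{l=1}^RP_j(t_l)\Big),\qquad0\le q\le R,
$$
satisfy, for all $t\in\R^R$,
\begin{equation}\label{eq:partition}
\sum_q|\rho_q(t)|\le7^R,\qquad\Big|\sum_q\rho_q(t)-1\Big|\le e^{-3\lambda},\qquad\sum_{q\ \mathrm{bad}}|\rho_q(t)|\le e^{-3\lambda}.
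\end{equation}
\end{lemma}

\begin{proof}
Let $u$ be the $1$-periodic function equal to $q$ on $[\gamma_q-2\Delta,\gamma_q+2\Delta)$. Let $\tau=u_D$ be given by Lemma \ref{lem:smooth} with $D=\lceil49R^2\lambda\rceil$. Then $0\le\tau\le R$, and $|\tau-q|\le Re^{-7\lambda}$ on $\Gamma_q$. Define
$$
\Pi(w)=\prod_{l=1}^R\big(w-\tau(t_l)\big),\qquad\qquad\rho^*_q=\frac{(-1)^{R-q}\,\Pi(q)}{q!\,(R-q)!}.
$$
By Lagrange interpolation at $0,\dots,R$, the sum $\sum_q\rho_q^*$ is the leading coefficient of $\Pi$, which is $1$. We have $|\Pi(q)|\le R^R$ for all $q$, and $|\Pi(q)|\le R^Re^{-7\lambda}$ for bad $q$. Hence
$$
\sum_q|\rho^*_q|\le\frac{(2R)^R}{R!}\le(2e)^R,\qquad\qquad\sum_{q\ \mathrm{bad}}|\rho_q^*|\le(2e)^Re^{-7\lambda}\le\tfrac12e^{-3\lambda}.
$$
It remains to arrange that $\sum_q|\rho_q-\rho_q^*|\le\frac12e^{-3\lambda}$.

Interpolate $\Pi$ again, now at the nodes $w_j=2R+j$, $0\le j\le R$. At these nodes all its factors are positive, and
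$$
\Pi(w_j)=w_j^Re^{h_j},\qquad h_j=\sum_{l=1}^R\log\big(1-\tau(t_l)/w_j\big).
$$
Both $w_j^R$ and the values at $q$ of the Lagrange basis polynomials are bounded by $(3R)^R$. Therefore $\rho_q^*=\sum_jc_{qj}e^{h_j}$ with constants $|c_{qj}|\le e^{2\lambda}$. For an integer $D'\ge6R$ put
$$
P_j=-\sum_{k=1}^{D'}\frac{(\tau/w_j)^k}{k},\qquad\qquad E(v)=\sum_{k=0}^{D'}\frac{\big(2^{D'}\sin(2^{-D'}v)\big)^k}{k!}.
$$
Since $0\le\tau/w_j\le\frac12$, we have $|P_j|\le1$, and $P_j$ is within $2^{-D'}$ of the logarithm. Taylor's formula gives $|E(v)-e^v|\le e^R(R^34^{-D'}+2^{-D'})$ for $|v|\le R$. As $\lambda\ge R$, it follows that $\sum_q|\rho_q-\rho_q^*|\le e^{C\lambda}2^{-D'}$. We take $D'$ to be a large constant multiple of $\lambda$, rounded up. Then $P_j$ has degree at most $DD'$, while $E$ has at most $2D'+1$ terms, mass at most $e\,2^{(D')^2}$ and bandwidth at most $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:address}]
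We build a relaxed network. The words good and bad refer to $t=(N_rx_p)_{r,p}\in\R^R$.

\emph{Layer 1.} Apply Lemma \ref{lem:smooth} to the fractional part $u(v)=v-\lfloor v\rfloor$ with $D=21R^2d$, and set
$$
\tilde\kappa^q_{rp}=N_rx_p-\gamma_q-u_D(N_rx_p-\gamma_q).
$$
For good $q$ this is within $e^{-3d}$ of $\kappa^q_{rp}(x)$. The layer outputs the $S(R+1)$ numbers $z_r(\tilde\kappa^q)$ and the $R+1$ sums $\sum_lP_j(t_l)$ from Lemma \ref{lem:partition}. Each is a sum of sloped sine sums of single coordinates. For good $q$, condition (ii) gives
$$
|z_r(\tilde\kappa^q)-z_r(\kappa^q(x))|\le Re^{d}e^{-3d}\le e^{-d}<1/200 .
$$

\emph{Layers $2,\dots,L-2$.} These layers are absent when $L=3$. Each copies the sums $\sum_lP_j(t_l)$, and applies Lemma \ref{lem:flat} with $\alpha(z)=z$ to every other node. Since $z_r(\kappa^q(x))$ is an integer, after layer $L-2$ it is known to within $\exp(-d^{L-2})$ for every good $q$.

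\emph{Layer $L-1$.} Apply $\alpha_r^\flat$ to the node with indices $q,r$ and add over $r$. Call the result $\tilde a_q$. For good $q$, Lemma \ref{lem:flat} and (iv) give
\begin{equation}\label{eq:flat}
|\tilde a_q-a(\kappa^q(x))|\le S\exp(-d^{L-1})\le H^{-3}.
\end{equation}
The same layer applies $E$ to the copied sums. It outputs the $2(R+1)$ numbers $\tilde a_q$ and $\tilde a_q+\delta\rho_q$, where $\delta=H^{-7}$ and $\rho_q=\rho_q(t)$.

\emph{Layer $L$.} Integrating $\Phi$ term by term gives a sloped sine sum $\Psi$ of height at most $H$ with $\Psi'=\Phi$. The output is
$$
\tilde F(x)=\sum_{q=0}^R\frac{\Psi(\tilde a_q+\delta\rho_q)-\Psi(\tilde a_q)}{\delta}.
$$

We now estimate the error. Note that $|\Phi'|\le H^2$, $49^R\le(3R)^{4R}\le H^4$ and $1/H\le e^{-\lambda}\le\varepsilon$. By Taylor's formula,
$$
\Big|\tilde F(x)-\sum_q\rho_q\Phi(\tilde a_q)\Big|\le\delta H^2\,49^R\le\varepsilon .
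$$
For good $q$, \eqref{eq:hyp} and \eqref{eq:flat} give $|\Phi(\tilde a_q)-f(x)|\le2\varepsilon$. For bad $q$ this difference is at most $e^\lambda+1$. By \eqref{eq:partition},
$$
\Big|\sum_q\rho_q\Phi(\tilde a_q)-f(x)\Big|\le2\cdot7^R\varepsilon+(e^\lambda+2)e^{-3\lambda}\le(2\cdot7^R+1)\varepsilon .
$$

The frequencies of the first layer have the form $2\pi kN_r$ with $|k|\le CR^2(d+\lambda^2)$. The last layer uses at most $T$ frequencies, and every other layer at most $8Sd+C\lambda$. A trigonometric polynomial of degree $D$ bounded by $1$ has mass at most $2D+1$, so (ii) and (iv) show that every edge has height at most $H^C$. For $C_0$ large, Lemma \ref{lem:convert} applies with $H^C$ in place of $H$ and adds at most $\varepsilon$ to the error. The total is at most $(2\cdot7^R+3)\varepsilon\le3\cdot7^R\varepsilon$.
\end{proof}

\section{Sinusoidal Approximation Theorem for Deep Neural Networks}

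Let $s>0$ and $s_0=\lceil s\rceil-1$. The H\"older ball $\Hs$ consists of the functions on $\R^n$ whose partial derivatives of orders $0,\dots,s_0$ are bounded by $1$, and whose derivatives of order $s_0$ are H\"older continuous with exponent $s-s_0$ and constant $1$. Define
$$
\mathcal E(G,B)=\sup_{f\in\Hs}\ \inf_F\ \|f-F\|,
$$
where $F$ ranges over the SineKANs of depth $L$, width $m$ and grid size $G$ whose parameters are bounded in absolute value by $e^B$. In this section constants may depend on $n,s,L,m$.

\begin{theorem}\label{thm:main}
Let $n\ge1$, $s>0$, $L\ge3$ and $m\ge12n+4$. There are $c,C,G_0>0$ such that, for all $G\ge G_0$ and $G\log G\le B\le G^{L-1}$,
\begin{equation}\label{eq:main}
c\,(GB)^{-s/n}\le\mathcal E(G,B)\le C\,(GB)^{-s/n}.
\end{equation}
The lower bound also holds for all larger $B$. In particular, taking $B=G^{L-1}$, SineKANs of depth $L$ and width $12n+4$ with $W$ parameters approximate every $f\in\Hs$ with error $O(W^{-Ls/n})$.
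\end{theorem}

To apply Theorem \ref{thm:address} we must store $f$ in a sine sum with $O(G)$ terms. We first show that one frequency holds a whole table, with no waste of bits. We then split $f$ into tables.

\begin{lemma}\label{lem:table}
For an integer $Q\ge7$ let $\alpha_Q(z)=2\cos\theta z$, where $\theta=\arccos\frac1{2Q}$. Let $K,b\ge1$ be integers. Then $\alpha_Q(z)\in Q^{-K}\Z$ for $z=1,\dots,K$. Moreover, for any $v_1,\dots,v_K\in[-1,1]$ there is a $1$-periodic sine sum $g$, with at most $2b$ terms, mass at most $2$ and bandwidth at most $2\pi Q^K$, such that
$$
|g(\alpha_Q(z))-v_z|\le(\pi/Q)^b,\qquad z=1,\dots,K.
$$
\end{lemma}

\begin{proof}
The numbers $c_z=Q^z\alpha_Q(z)$ satisfy $c_0=2$, $c_1=1$ and $c_{z+1}=c_z-Q^2c_{z-1}$. Thus they are integers, and $c_z\equiv1\pmod Q$ for $z\ge1$.

We choose the digits $A_z\in\{0,\dots,Q-1\}$ of $A=\sum_{z=1}^KA_zQ^{z-1}$ in increasing order of $z$. Modulo $1$, the digit $A_z$ contributes $A_z/Q$ to $A\alpha_Q(z)$, and it contributes nothing to $A\alpha_Q(z')$ for $z'<z$. So we can place each $A\alpha_Q(z)$ within $1/(2Q)$ of $(2\pi)^{-1}\arccos v_z$ modulo $1$. Then $g(t)=\cos2\pi At$ settles the case $b=1$. For larger $b$, apply the same step to the residual multiplied by $Q/\pi$, and repeat. The total mass is at most $\sum_{k\ge0}(\pi/Q)^k\le2$.
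\end{proof}

\begin{lemma}\label{lem:split}
Let $N\ge1$ be an integer and $M$ a power of two. Put $h=1/(NM)$ and $\mathcal J=\{-2M,\dots,2M-1\}^n$. For each $f\in\Hs$ there are finitely many numbers $0\le u_\nu\le C$, integers $b_\nu\ge1$, multi-indices $\beta_\nu$ of order at most $s_0$, and functions $c_\nu:\Z^n\to[-1,1]$ and $\chi_\nu:\mathcal J\to[-1,1]$, such that for all $k\in\Z^n$, $j\in\mathcal J$ and $\xi\in[-2,2]^n$,
\begin{gather}
\Big|f\Big(\frac kN+h(j+\xi)\Big)-\sum_\nu u_\nu\,c_\nu(k)\,\chi_\nu(j)\,\xi^{\beta_\nu}\Big|\le Ch^s,\label{eq:split}\\
\sum_\nu u_\nu2^{-b_\nu}|\chi_\nu(j)|\le Ch^s,\qquad\qquad\sum_\nu b_\nu\le C\big(M^n+\log(1/h)\big).\label{eq:bits}
\end{gather}
\end{lemma}

\begin{proof}
Write $4M=2^V$. For $0\le v\le V$, divide $\mathcal J$ into $(4M/2^v)^n$ dyadic cubes $D$ of side $2^v$. Let $j_D$ be the lowest corner of $D$, and let $\mathcal T_{k,D}$ be the Taylor polynomial of $f$ of degree $s_0$ at $k/N+hj_D$. Put $p_{k,D}=\mathcal T_{k,D}-\mathcal T_{k,D'}$, where $D'$ is the parent of $D$, and put $p_{k,\mathcal J}=\mathcal T_{k,\mathcal J}$. At the point $y=k/N+h(j+\xi)$ the sum over the cubes containing $j$ telescopes:
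$$
\sum_{D\ni j}p_{k,D}(y)=\mathcal T_{k,\{j\}}(y)=f(y)+O(h^s).
$$

For $v<V$, Taylor's theorem bounds $\partial^\beta p_{k,D}$ at $k/N+hj_D$ by $C(2^vh)^{s-|\beta|}$, where $|\beta|\le s_0$ is the order of $\beta$. Hence $p_{k,D}(y)$ is a polynomial of degree at most $s_0$ in $2^{-v}(j-j_D+\xi)$, with coefficients that depend only on $k$ and $D$ and are $O((2^vh)^s)$. For $v=V$ the coefficients are $O(1)$, because $2^Vh\le4$.

Expand these polynomials by the binomial theorem. Each cube contributes a bounded number of terms of the form in \eqref{eq:split}, with
$$
\chi_\nu(j)=\mathbf 1_D(j)\,\big(2^{-v}(j-j_D)\big)^{\beta-\beta_\nu}\,2^{-v|\beta_\nu|},\qquad\beta_\nu\le\beta .
$$
For $v<V$ we take $u_\nu=C(2^vh)^s$ and $b_\nu=1+\lceil(s+1)v\rceil$. For $v=V$ we take $u_\nu=C$ and $b_\nu=1+\lceil s\log_2(1/h)\rceil$. Each $j$ lies in one cube of each size, so the first sum in \eqref{eq:bits} is at most $Ch^s(1+\sum_v2^{-v})$. The second is at most $CM^n\sum_v(v+1)2^{-vn}+C\log(1/h)$.
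\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We begin with the upper bound. Since nodes can be left unused, we may take $m=12n+4$. Let $0<\vartheta<1$ be a small constant, to be fixed later, and let $G$ be large in terms of $\vartheta$. Until then, constants do not depend on $\vartheta$. Let $N=\lfloor(\vartheta B)^{1/n}\rfloor$, and let $M$ be the largest power of two not exceeding $(\vartheta G)^{1/n}$. Put $h=1/(NM)$ and $P=(NM)^{\lceil s\rceil}$, so that $1/h\le G^L$.

\emph{The three indices.} We use the $S=3$ scales $N$, $NM$ and $NMP$. Then $R=3n$ and $(S+1)(R+1)=12n+4$. Write $\kappa^q(x)=(\kappa_1,\kappa_2,\kappa_3)$ with $\kappa_r\in\Z^n$, and set
$$
k=\kappa_1,\qquad j=\kappa_2-M\kappa_1,\qquad l=\kappa_3-P\kappa_2,\qquad\xi=l/P .
$$
All coordinates of $N_rx-\kappa_r$ lie in $[0,2)$. Hence $k\in\{-1,\dots,N\}^n$, $j\in\mathcal J$ and $\xi\in[-2,2]^n$. The point $k/N+h(j+\xi)=\kappa_3/(NMP)$ is within $2h/P$ of $x$. Since $(h/P)^{\min\{s,1\}}\le h^s$, the sum in \eqref{eq:split} is within $Ch^s$ of $f(x)$, for every $q$.

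\emph{The address.} Let $X=\lceil7GPh^{-s}\rceil$. By Bertrand's postulate there are primes $X<Q_0<\dots<Q_n\le2^{n+1}X$, all of size at most $G^C$. Number the values of $k$ and $j$ by
$$
z_1=1+\sum_{p=1}^n(k_p+1)(N+2)^{p-1},\qquad\qquad z_2=1+\sum_{p=1}^n(j_p+2M)(4M)^{p-1}.
$$
These run from $1$ to $K=(N+2)^n$ and from $1$ to $J=(4M)^n$, respectively. Define
$$
a=\alpha_7(z_1)+\alpha_{Q_0}(z_2)+\sum_{p=1}^n\frac{l_p}{Q_p}.
$$
The last sum equals $z_3/(Q_1\cdots Q_n)$ for an integer linear form $z_3$, so $a$ is an address. The scales and the coefficients of $z_1,z_2,z_3$ are bounded by $G^C$.

The $n+2$ summands of $a$ have the pairwise coprime denominators $7^K,Q_0^J,Q_1,\dots,Q_n$. Let $Y$ be their product. The Chinese remainder theorem gives integers $e_*,e_0,e_1,\dots,e_n$ in $[0,Y)$, each congruent to $1$ modulo its own denominator and to $0$ modulo the others. Therefore
\begin{equation}\label{eq:crt}
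e_*a\equiv\alpha_7(z_1),\qquad e_0a\equiv\alpha_{Q_0}(z_2),\qquad e_pa\equiv l_p/Q_p\pmod1 .
\end{equation}
A periodic function can thus read each summand separately from the single number $a$.

\emph{The outer function.} Lemma \ref{lem:table} gives sine sums $g_\nu$ and $\tilde g_\nu$, with at most $2b_\nu$ and $2$ terms respectively, such that
$$
|g_\nu(\alpha_7(z_1))-c_\nu(k)|\le2^{-b_\nu},\qquad\qquad|\tilde g_\nu(\alpha_{Q_0}(z_2))-\chi_\nu(j)|\le\pi/X
$$
for all $k$ and $j$ in their ranges. Define the $1$-periodic sine sum
$$
\Phi(t)=\sum_\nu u_\nu\,g_\nu(e_*t)\,\tilde g_\nu(e_0t)\prod_{p=1}^n\Big(\frac{Q_p}{2\pi P}\sin2\pi e_pt\Big)^{\beta_{\nu,p}} .
$$
We compare $\Phi(a)$ with the sum in \eqref{eq:split}, using \eqref{eq:crt}. First replace $c_\nu(k)$ by $g_\nu(e_*a)$. By \eqref{eq:bits}, this changes the sum by at most $Ch^s$. Next, the number $\frac{Q_p}{2\pi P}\sin(2\pi l_p/Q_p)$ lies in $[-2,2]$ and is within $CP^2/X^2$ of $\xi_p$. Replacing the remaining factors therefore changes each summand by at most $CP/X\le Ch^s/G$. There are at most $\sum b_\nu\le CG$ summands. So \eqref{eq:hyp} holds with $\varepsilon=Ch^s$.

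\emph{The parameters.} By \eqref{eq:bits}, $\Phi$ has $T\le C(\vartheta G+\log G)$ terms. Its mass is at most $G^C$, and its bandwidth is at most $CY^2$. Since $G\log G\le B$,
$$
\log Y\le C(K+J\log G)\le C\vartheta B .
$$
Take $\lambda=C\log G$ and $d=\lfloor G/(6C_0R^2)\rfloor$. For large $G$, conditions (i) and (ii) hold. Also, $d$, $\lambda^2$ and $\log G$ are all $o(B)$, so the first part of (iv) holds with $\log H=C_1\vartheta B$, where $C_1$ does not depend on $\vartheta$.

Now fix $\vartheta$ so small that, for all large $G$,
$$
C_0T\le G/4,\qquad4C_1\vartheta G^{L-1}\le d^{L-1},\qquad C_0LC_1\vartheta\le1 .
$$
The first inequality gives (iii). The second gives the rest of (iv), because $B\le G^{L-1}$. The third gives $H^{C_0L}\le e^B$. Theorem \ref{thm:address} now yields an admissible network with error $O(h^s)=O((GB)^{-s/n})$.

\emph{The lower bound.} Fix a smooth function $\phi$ with compact support in $(0,1)^n$ and value $1$ at the center. If $c_0>0$ is small, then for every integer $D\ge1$ all the functions
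\begin{equation}\label{eq:bumps}
c_0D^{-s}\sum_{k\in\{0,\dots,D-1\}^n}\pm\,\phi(Dx-k)
\end{equation}
belong to $\Hs$. At the centers of the $D^n$ cells they take the values $\pm c_0D^{-s}$, in all $2^{D^n}$ sign patterns.

Put $H=e^B$, so that $H\ge\max\{m,G\}$. In an admissible network all node values are bounded by $H^4$, and every layer has Lipschitz constant at most $H^4$. The derivative of a layer with respect to one of its parameters is at most $H^6$. Hence the derivative of the output with respect to any of the $W\le3Lm^2G$ parameters is at most $H^{4L+2}$.

Round every parameter toward zero to a multiple of $c_0D^{-s}/(2WH^{4L+2})$. This changes the output by at most $c_0D^{-s}/2$, and it leaves at most $\exp(CG(B+\log D))$ different networks. If $\mathcal E(G,B)<c_0D^{-s}/2$, the rounded networks realize every sign pattern, and so
$$
D^n\log2\le CG(B+\log D).
$$
Take $D=\lceil(C_2GB)^{1/n}\rceil$. Then $\log D\le\log(2C_2)+2B$, so the inequality fails when the constant $C_2$ is large. Thus $\mathcal E(G,B)\ge c_0D^{-s}/2\ge c(GB)^{-s/n}$.
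\end{proof}

\section{Complexity Analysis}

With $L=\max\{n,3\}$, Theorem \ref{thm:main} gives the error $O(W^{-s})$ for every $f\in\Hs$. The exponent is free of the dimension, but the constant is not. If the depth is allowed to grow, the whole size of the network becomes polynomial in $n$.

\begin{theorem}\label{thm:dimension}
Let $0<\varepsilon<1$ and $\ell=n\log(3n)+\log(1/\varepsilon)$. Every $f\in\mathcal H^1$ is within $\varepsilon$ on $I^n$ of a SineKAN of width $2n+2$, depth at most $Cn\ell$ and grid size at most $Cn^2\ell^2$. Here $C$ is an absolute constant.
\end{theorem}

\begin{proof}
Put $\varepsilon'=\varepsilon/(3\cdot7^n)$, $N=\lceil4/\varepsilon'\rceil$, $Q=\lceil2\pi/\varepsilon'\rceil$ and $K=(N+2)^n$. Use the single scale $N$ and the address $\alpha_Q(z_1)$, with $z_1$ as in the previous proof. Apply Lemma \ref{lem:table} with $b=1$ to the values $f(k/N)$. This gives a sine sum $\Phi$, with at most two terms and height at most $2\pi Q^K$, for which \eqref{eq:hyp} holds with error $\pi/Q+2/N\le\varepsilon'$.

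Conditions (i)--(iii) hold with $\lambda=n\log(3n)+\log(1/\varepsilon')\le C\ell$, with $d=6+\lceil\log K\rceil\le Cn\ell$, and with some $G\le Cn^2\ell^2$. We may then take $\log H\le C(K\log Q+\ell^2)\le e^{Cn\ell}$. Since $d\ge6$, condition (iv) holds for some $3\le L\le Cn\ell$. Theorem \ref{thm:address}, with $S=1$ and $R=n$, completes the proof.
\end{proof}

We next justify the lower bounds for networks in Table \ref{tb:rates}, by the argument of \cite{yarotsky17}. A class of functions whose signs have VC dimension $V\ge1$ misses a sign pattern of \eqref{eq:bumps} as soon as $D^n>V$. Its worst-case error on $\Hs$ is therefore at least $cV^{-s/n}$.

Goldberg and Jerrum \cite{gj} proved that $V=O(Wt)$ for any class with $W$ real parameters that can be evaluated by $t$ arithmetic operations and comparisons. This gives $V=O(W^2)$ for ReLU networks and for KANs whose edges are splines of a fixed degree. Karpinski and Macintyre \cite{km} proved that $V=O(W^4)$ for networks with the logistic sigmoid. Neither bound restricts the depth or the size of the weights. Three sinusoidal layers thus have a strictly better worst-case exponent than all ReLU and spline networks, and five have a strictly better one than all sigmoid networks.

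\section{Discussion}

The construction respects the frozen, linearly spaced phases of \cite{source} and the sharing of frequencies within a layer. The window $\omega_k\in[0,2\pi]$, used there for functions of one variable, can also be imposed. Multiplying the outputs of a layer by a large constant $\Omega$, and dividing the frequencies of the next layer by $\Omega$, does not change the network. The input is treated in the same way after prepending the layer $x_p\mapsto\Omega\sin(\eta x_p)/\eta$ with small $\eta$. The rate $W^{-Ls/n}$ is then obtained with $L+1$ layers.

The gain is measured in parameters and operations on real numbers, and it is not a gain in bits. By the lower bound in \eqref{eq:main}, any SineKAN of this depth and width that achieves the rate $G^{-Ls/n}$ on $\Hs$ needs parameters as large as $\exp(cG^{L-1})$. This agrees with the bit-complexity view of \cite{maoxu}. Our networks are far outside the range of floating point arithmetic, and the theorems say nothing about training. They describe the capacity of the architecture and do not by themselves explain the experiments in \cite{source}. What sets the sine apart is that it can use large weights at a fixed depth, whereas ReLU and spline networks stay behind however large their weights are.

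Two ranges of $B$ remain open. For $B<G\log G$ we have not determined the exact order. For $B>G^{L-1}$ we have not proved that the error stops improving, so $W^{-Ls/n}$ is shown to be optimal only among networks with parameters up to $\exp(O(G^{L-1}))$. We conjecture that it is optimal without this restriction. A nonconstant sum of $G$ sinusoids cannot have its first $2G$ derivatives vanish at a point, so Lemma \ref{lem:flat} is of the best possible order on a single edge. A proof would also have to control cancellation between different edges.

\section{Conclusion}

A sinusoidal Kolmogorov-Arnold network of fixed width and depth $L\ge3$ multiplies the classical approximation exponent $s/n$ by $L$. It does so in the uniform norm, for every smoothness and dimension, and it meets the metric entropy bound up to a constant factor. With growing depth, its size for Lipschitz targets is polynomial in the dimension and in $\log(1/\varepsilon)$. Measured by the number of parameters, SineKANs thus escape the curse of dimensionality that binds their spline counterparts.

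\begin{thebibliography}{99}

\bibitem{ab} M. Anthony and P. L. Bartlett, \emph{Neural Network Learning: Theoretical Foundations}, Cambridge University Press, 1999.

\bibitem{cheng} Z. Cheng, L.-L. Wang and Z. Wang, Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity, arXiv:2609.35628.

\bibitem{source} S. Gleyzer, H. Nguyen, D. P. Ramakrishnan and E. A. F. Reinhardt, Sinusoidal approximation theorem for Kolmogorov-Arnold networks, \emph{Mathematics} 13 (2025); arXiv:2508.00247.

\bibitem{gj} P. W. Goldberg and M. R. Jerrum, Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers, \emph{Machine Learning} 18 (1995), 131--148.

\bibitem{graca} D. S. Gra\c{c}a, M. L. Campagnolo and J. Buescu, Computability with polynomial differential equations, \emph{Adv. Appl. Math.} 40 (2008), 330--349.

\bibitem{jiao} Y. Jiao, Y. Lai, X. Lu, F. Wang, J. Z. Yang and Y. Yang, Deep neural networks with ReLU-sine-exponential activations break curse of dimensionality in approximation on H\"older class, arXiv:2103.00542.

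\bibitem{km} M. Karpinski and A. Macintyre, Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks, \emph{J. Comput. System Sci.} 54 (1997), 169--176.

\bibitem{kolmogorov} A. N. Kolmogorov, On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition, \emph{Dokl. Akad. Nauk SSSR} 114 (1957), 953--956.

\bibitem{kt} A. N. Kolmogorov and V. M. Tikhomirov, $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces, \emph{Uspekhi Mat. Nauk} 14:2 (1959), 3--86.

\bibitem{kurkova} V. K\r{u}rkov\'a, Kolmogorov's theorem is relevant, \emph{Neural Computation} 3 (1991), 617--622.

\bibitem{liu} Z. Liu et al., KAN: Kolmogorov-Arnold networks, arXiv:2404.19756.

\bibitem{maoxu} T. Mao and J. Xu, Do neural networks really beat the curse of dimensionality? A bit-complexity view, arXiv:2608.01357.

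\bibitem{ni} Y. Ni, Y. Guo, J. Luo, W. Wu and L. Huang, Kolmogorov-Arnold networks: curse of dimensionality and structural bias, arXiv:2610.21480.

\bibitem{sinekan} E. A. F. Reinhardt et al., SineKAN: Kolmogorov-Arnold networks using sinusoidal activation functions, arXiv:2407.04149.

\bibitem{shen} Z. Shen, H. Yang and S. Zhang, Deep network with approximation error being reciprocal of width to power of square root of depth, arXiv:2006.12231.

\bibitem{wang} Y. Wang, J. W. Siegel, Z. Liu and T. Y. Hou, On the expressiveness and spectral bias of KANs, ICLR 2025.

\bibitem{yanghe} Y. Yang and J. He, Deep neural networks with general activations: super-convergence in Sobolev norms, arXiv:2508.05141.

\bibitem{yarotsky17} D. Yarotsky, Error bounds for approximations with deep ReLU networks, \emph{Neural Networks} 94 (2017), 103--114.

\bibitem{yarotsky21} D. Yarotsky, Elementary superexpressive activations, ICML 2021, PMLR 139, 11932--11940.

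\bibitem{yz} D. Yarotsky and A. Zhevnerchuk, The phase diagram of approximation rates for deep neural networks, NeurIPS 33 (2020), 13005--13015.

\bibitem{zsx} S. Zhang, Z. Shen and Y. Xu, Layer-wise geometric approximation rates for deep networks, arXiv:2604.20219.

\end{thebibliography}

\end{document}
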